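# Uniform Convergence on Markov Chains from Variance Bounds Alone, with an Error Analysis of Deep Fitted Q-iteration

Claude

*Autonomous unpublished manuscript*

## Abstract

Error bounds for reinforcement learning from one trajectory rest on uniform convergence along a Markov chain. Bounds matching the independent case have required β-mixing, regeneration or a spectral gap. We show that, for a stationary Markov chain, a variance bound is enough. If sums of bounded functions have variance $O(n)$, then $N$ bounded averages converge uniformly at rate $\sqrt{\log N/n}$, and Ossiander's bracketing central limit theorem holds. In particular, the theorem of Doukhan, Massart and Rio holds for Markov chains with α in place of β. As an application, deep fitted Q-iteration attains the rate $n^{-\gamma/(d+2\gamma)}$, up to logarithms, on one reused trajectory with summable α-mixing coefficients.

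## 1 Introduction

Batch reinforcement learning (RL) estimates a policy from a recorded trajectory of a Markov decision process (MDP). Deep fitted Q-iteration (DFQI) does so by repeated regression over ReLU-activated feedforward neural networks (FNNs). Fitted iterations were analyzed for β-mixing data by Antos et al. (2008), and DFQI for independent data by Fan et al. (2020). Kang et al. (2023) proposed the weaker α-mixing condition. For $\alpha_m\le\bar\alpha\exp(-am^\eta)$ and Hölder smoothness γ in dimension $d$, they state the rate $n^{-\gamma\eta/((1+\eta)(d+4\gamma))}$. This raises the question of whether anything must be lost in passing from β to α.

The obstacle lies in empirical process theory. Under β-mixing, one coupling with independent blocks serves all functions at once (Yu, 1994). Doukhan et al. (1995) used such a coupling to extend the theorem of Ossiander (1987). No such coupling is available under α-mixing. Union bounds over the known tail inequalities handle polynomially many functions at polynomial mixing rates (Rio, 2017), and $\exp(o(n^\eta))$ functions at the rate above with $\eta<1$ (Merlevède et al., 2011). At polynomial rates, the uniform central limit theorems of Andrews & Pollard (1994) and Ben Hariz (2005) accordingly involve bracketing numbers rather than their logarithms. Dedecker et al. (2026) recently obtained an entropy condition for geometric rates, with extra logarithmic factors. Results specific to Markov chains use regeneration (Levental, 1988; Adamczak, 2008) or a spectral gap (Paulin, 2015), and α-mixing implies neither.

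We remove this obstacle for all stationary Markov chains, without assuming irreducibility, aperiodicity or reversibility. Our contributions are the following: (1) We prove the maximal inequality of the β-mixing theory with α in place of β, at every mixing rate; (2) We prove a bracketing inequality and a uniform central limit theorem from variance bounds alone; (3) We raise the DFQI exponent to $\gamma/(d+2\gamma)$, while weakening exponential mixing to summable mixing.

## 2 Method and Results

Our main tool (Lemma C.1) conditions on which function has the largest error and studies the resulting occupation densities. The Markov property forces their square roots to vary slowly along the trajectory. These square roots also form a bounded Euclidean vector, so Grothendieck's inequality shows that they decorrelate, however many there are. The two facts together make the densities nearly constant.

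Throughout, $\{Z_i\}_{i\ge1}$ is a strictly stationary Markov chain on a standard Borel space, with marginal law μ. We write $\mu_ng=n^{-1}\sum_{i\le n}g(Z_i)$ and $\mathbb G_n=\sqrt n(\mu_n-\mu)$.

**Definition 2.1. (Dependence coefficients)** *Let $\alpha_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over all $t$, events $E$ determined by $Z_1,\dots,Z_t$, and events $E'$ determined by $Z_{t+m},Z_{t+m+1},\dots$. Put*

$$\sigma_q^2(g)=q\operatorname{Var}(\mu_qg),\qquad \sigma(g)=\sup_{q\ge1}\sigma_q(g),\qquad \tau_q=\sup_{|g|\le1}\sigma_q^2(g),\qquad \tau=1\vee\sup_{q\ge1}\tau_q .$$

By the uniform boundedness principle, $\tau<\infty$ exactly when $\operatorname{Var}\sum_{i\le n}g(Z_i)=O(n)$ for each bounded $g$. The usual covariance inequality gives $\tau\le1+8\sum_{m\ge1}\alpha_m$.

All our results rest on the following one-sided inequality.

**Theorem 2.1.** *Let $\mathcal G$ consist of $N$ nonnegative functions in $L_2(\mu)$. For $n,q\in\mathbb N$ and $\delta\in(0,1]$, set*

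$$H=\log\frac{3N}{\delta},\qquad V=\frac{4qH}{n}+\frac1\delta\min\Big\{8\alpha_q,\frac{2\tau_q}{q}\Big\}.$$

*Let $W\ge0$ be the smallest number such that*

$$\mu g-\mu_ng\le W\Big(\sigma_q(g)\sqrt{V/q}+V\mu g\Big)\quad\text{for all }g\in\mathcal G .$$

*Then $\mathbb E[W\mid E]\le7$ for every event $E$ with $\mathbb P(E)\ge\delta$. In particular, $\mathbb EW\le7$ and $\mathbb P(W>7)\le\delta$.*

**Corollary 2.1.** *Let $\mathcal G$ consist of $N$ functions with $|g|\le1$, and let $\Delta_n=\max_{g\in\mathcal G}|\mu_ng-\mu g|$. The following hold with a universal constant $C$.*

*(i) $\mathbb E\Delta_n\le C\sqrt{\tau\log(3N)/n}$.*

*(ii) For every $q$, with probability at least $1-\delta$,*

$$\Delta_n\le C\Big(\max_{g\in\mathcal G}\sigma(g)\sqrt{\frac Hn}+\frac{qH}{n}+\frac{\alpha_q}{\delta}\Big).$$

*The right side with $\delta=1$ also bounds $\mathbb E\Delta_n$.*

*(iii) We have $\mathbb E\Delta_n\to0$ for every sequence of such classes with $\log N=o(n)$ if and only if $\sup_D\mathbb E|\mu_n(D)-\mu(D)|\to0$, where $D$ ranges over measurable sets. This holds under α-mixing at any rate.*

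Part (ii) is the familiar blocking bound, with $\alpha_q$ where $\beta_q$ used to be. The two coefficients can be far apart. An infinite product of identical independent Gaussian autoregressions is geometrically α-mixing and has $\beta_q=1$ for all $q$. Pairing it with an independent, polynomially mixing chain gives a chain that is neither β-mixing nor geometrically α-mixing.

Part (i) fails without the Markov property. For independent uniform $\xi,\xi'$, the sequence $Z_i=\xi+i\xi'\pmod 1$ is stationary and pairwise independent, so $\tau=1$. Round $(\xi,\xi')$ to a grid of mesh $1/(8n^2)$, and thicken the resulting $n$-term progression by $1/(4n)$. This gives $O(n^4)$ fixed sets of measure at most $1/2$, one of which always contains the whole sample.

For infinite classes, define the monotone norm

$$\|f\|_\star=\sup_{|g|\le|f|}\sigma(g)+\sqrt\tau\,\mu|f| .$$

Let $N_{[\,]}(r)$ be the least number of brackets $[l,u]$ with $\|u-l\|_\star\le r$ that cover $\mathcal G$, and let $\mathcal I(r)=\int_0^r\sqrt{\log(2N_{[\,]}(x))}\,dx$. A class is *Donsker* if $\mathbb G_n$ converges weakly in $\ell^\infty(\mathcal G)$ to a tight Gaussian process.

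**Theorem 2.2.** *Suppose that $\tau<\infty$ and that $\mathcal G$ has a measurable envelope $G$ with $\|G\|_\star<\infty$. Then, with a universal constant $C$,*

$$\mathbb E\sup_{g\in\mathcal G}|\mathbb G_ng|\le C\,\mathcal I(\|G\|_\star)\quad\text{for all }n .$$

*If moreover $\mathcal I(1)<\infty$ and $\|G1_{\{G>b\}}\|_\star\to0$ as $b\to\infty$, then $\mathcal G$ is Donsker.*

No mixing condition appears in this theorem, and the scalar central limit theorem is part of the conclusion. To specialize it, let $f^\downarrow$ be the decreasing rearrangement of $|f|$ under μ, put $\alpha_0=1$, and define

$$\|f\|_{2,\alpha}^2=\sum_{m\ge0}\int_0^{\alpha_m}f^\downarrow(x)^2\,dx .$$

**Corollary 2.2.** *Suppose that $\sum_m\alpha_m<\infty$. A class $\mathcal G$ of functions with finite $\|\cdot\|_{2,\alpha}$-norm is Donsker whenever*

$$\int_0^1\sqrt{\log N_{[\,]}(r,\mathcal G,\|\cdot\|_{2,\alpha})}\,dr<\infty .$$

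This is the condition of Doukhan et al. (1995) with α in place of β, and for independent data it is Ossiander's condition. At polynomial rates, the requirement $\|f\|_{2,\alpha}<\infty$ is already sharp for a single function of a Markov chain (Doukhan et al., 1994). At geometric rates, our squared norm has weight $1+\log(1/x)$. The result of Dedecker et al. (2026), which does not need the Markov property, has weight $1+\log^2x$ and a further logarithm of the entropy.

We now return to RL. The model, the networks and the algorithm are described in Appendices A and B.

**Theorem 2.3.** *Let the data be one stationary trajectory of length $n\ge2$, reused in every iteration. Suppose that $\tau<\infty$, for which $\sum_m\alpha_m<\infty$ suffices. Suppose also that $C_{\nu,\mu}<\infty$ and that $\mathcal T^*\widehat Q_{j-1}\in\mathcal H^\gamma$ almost surely for $j\le J$. For the ReLU-activated FNNs of Theorem C.2, with width $\mathcal O(n^{d/(d+2\gamma)})$ and depth $\mathcal O(\log n)$,*

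$$\mathbb E\|Q^*-Q^{\pi_J}\|_{L_1(\nu)}\le\frac{C\,C_{\nu,\mu}\,\zeta}{(1-\zeta)^2}\,\sqrt\tau\;n^{-\frac{\gamma}{d+2\gamma}}(\log n)^{3/2}+\frac{2\zeta^{J+1}}{(1-\zeta)^2}R_{\max},$$

*where $C$ depends only on $d,\gamma,B,\mathcal B$.*

The exponent is that of nonparametric regression with independent data, and the architecture requires no knowledge of the mixing rate. Unlike Kang et al. (2023), we use sparse networks with bounded weights, and we do not claim that $C$ is polynomial in $d$.

## 3 Conclusion

On a stationary Markov chain, variance bounds for single functions yield uniform bounds with the same dependence on bracketing entropy as for independent data. Hence α-mixing can replace β-mixing in the maximal inequality and in the bracketing central limit theorem. In our DFQI bound, temporal dependence costs only the factor $\sqrt\tau$. We make no claim about non-Markov sequences or about bounds based only on VC dimension.

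## A Background and Notations

### A.1 Markov Decision Process

The MDP has state-action space $\mathcal X\times\mathcal A\subseteq[0,1]^d$, transition kernel $P$, rewards in $[0,R_{\max}]$ and discount factor $\zeta\in[0,1)$. Maxima over actions are assumed to be attained measurably, as they are when $\mathcal A$ is finite.

We write $Q^\pi$ for the action-value function of a policy π, and $Q^*=Q^{\pi^*}$ for the optimal one. Let $P^\pi Q(x,a)$ be the mean of $Q(X',A')$ for $X'\sim P(\cdot|x,a)$ and $A'\sim\pi(\cdot|X')$. The optimal Bellman operator is

$$\mathcal T^*Q(x,a)=\mathbb E\big[R+\zeta\max_{a'}Q(X',a')\mid x,a\big].$$

A fixed Markov behavior policy generates $Z_i=(X_i,A_i,R_i,X_{i+1})$. This is a Markov chain, which we assume to be stationary. The symbol μ also denotes the law of $(X_i,A_i)$.

### A.2 ReLU-activated Feedforward Neural Networks

The class $\mathcal F$ consists of ReLU networks with $\mathcal D$ hidden layers of width $\mathcal W$ and at most $\mathcal S$ nonzero parameters, all in $[-1,1]$. Outputs are clipped to $[0,\mathcal B]$, where $\mathcal B=R_{\max}/(1-\zeta)$.

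### A.3 Other Notations

| Notation | Meaning |
|---|---|
| $a\vee b$, $a_+$ | $\max\{a,b\}$ and $a\vee0$. |
| $\mu g$ | The integral of $g$ with respect to μ. |
| $K$, $K^*$ | The transition operator of $\{Z_i\}$ and its adjoint in $L_2(\mu)$. |
| $\mathcal N$ | The least size of a subset of $\mathcal F$ that is $\mathcal B/n$-dense in sup-norm. |
| $C$ | A constant, universal unless stated otherwise. |

Expectations of nonmeasurable suprema are outer expectations.

## B DFQI Algorithm

**Algorithm 1** DFQI on one trajectory

1. Input $Z_1,\dots,Z_n$ and $\widehat Q_0\in\mathcal F$.
2. For $j=1,\dots,J$, set $Y_i=R_i+\zeta\max_{a'}\widehat Q_{j-1}(X_{i+1},a')$ and choose
$$\widehat Q_j\in\arg\min_{f\in\mathcal F}\sum_{i\le n}(f(X_i,A_i)-Y_i)^2 .$$
3. Return a greedy policy $\pi_J$ for $\widehat Q_J$.

## C Error Analysis

We first reduce the policy error to $L_1$ regression errors. Section C.1 proves the general results on Markov chains, and the remaining sections apply them.

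**Definition C.1. (Concentration coefficients)** *Let $c(m)$ be the supremum, over policies $\pi_1,\dots,\pi_m$, of the sup-norm of the density of $\nu P^{\pi_1}\cdots P^{\pi_m}$ with respect to μ. Set $C_{\nu,\mu}=(1-\zeta)^2\sum_{m\ge1}m\zeta^{m-1}c(m)$.*

The next proposition is standard (cf. Munos & Szepesvári, 2008). We prove it because we need its $L_1$ form.

**Proposition C.1. (Error propagation)** *With $\varepsilon_j=\widehat Q_j-\mathcal T^*\widehat Q_{j-1}$,*

$$\|Q^*-Q^{\pi_J}\|_{L_1(\nu)}\le\frac{2\zeta}{(1-\zeta)^2}\Big(C_{\nu,\mu}\max_{j\le J}\|\varepsilon_j\|_{L_1(\mu)}+\zeta^JR_{\max}\Big).$$

*Proof.* Let $e_j=|Q^*-\widehat Q_j|$, and let $\bar\pi_j$ be greedy for $e_j$. Then $e_j\le\zeta P^{\bar\pi_{j-1}}e_{j-1}+|\varepsilon_j|$. Since $\pi_J$ is greedy for $\widehat Q_J$,

$$0\le Q^*-Q^{\pi_J}=\sum_{k\ge0}(\zeta P^{\pi_J})^k\zeta(P^{\pi^*}-P^{\pi_J})Q^*\le2\sum_{k\ge0}(\zeta P^{\pi_J})^k\zeta P^{\bar\pi_J}e_J .$$

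Unroll $e_J$ and integrate against ν. The term containing $\varepsilon_{J-i}$ has $m=k+1+i$ transitions, so it contributes at most $2\zeta^mc(m)\|\varepsilon_{J-i}\|_{L_1(\mu)}$. Each $m$ arises at most $m$ times. The terms containing $e_0\le\mathcal B$ sum to at most $2\zeta^{J+1}\mathcal B/(1-\zeta)$. □

### C.1 Statistical Error

We use Grothendieck's inequality in the following form (Pisier, 2012). Let Λ be a bounded bilinear form on a product of two spaces, each consisting of all bounded real measurable functions on some measurable space, with the sup-norm. Then, for finite families $(u_j)$ and $(w_j)$,

$$\Big|\sum_j\Lambda(u_j,w_j)\Big|\le2\|\Lambda\|\,\Big\|\sum_ju_j^2\Big\|_\infty^{1/2}\Big\|\sum_jw_j^2\Big\|_\infty^{1/2}.\tag{1}$$

Several ingredients of the next lemma have precedents. The exponential martingale and its comparison with a Dirichlet form come from Donsker & Varadhan (1975). Conditioning on a selected index is as in Russo & Zou (2016). Dimension-free covariance bounds under α-mixing go back to Dehling & Philipp (1982), and Alon et al. (2010) used Grothendieck's inequality to extract spectral information from discrepancy.

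Fix $q\le n/2$ and put $n'=n-q+1$. The windows $U_t=(Z_t,\dots,Z_{t+q-1})$ form a stationary Markov chain. Denote its marginal by λ and its transition operator by $L$.

Let $\iota\in\{0,\dots,N\}$ be any random index, and let $\mathbb P(E)\ge\delta$. Put $p_j=\mathbb P(\iota=j\mid E)$, and ignore indices with $p_j=0$. Let $h_j$ be the λ-density of the probability measure

$$D\mapsto\frac1{n'}\sum_{t\le n'}\mathbb P(U_t\in D\mid E,\ \iota=j).$$

The $p_j$-mixture of these measures is at most $\lambda/\delta$. Hence the densities exist, and they can be chosen so that $\sum_jp_jh_j\le1/\delta$ everywhere. The functions $\phi_j=\sqrt{(1+h_j)/2}$ are then bounded and satisfy

$$\phi_j\ge2^{-1/2},\qquad\lambda\phi_j^2=1,\qquad\sum_jp_j\phi_j^2\le1/\delta.\tag{2}$$

**Lemma C.1.** *Let $v_j=\operatorname{Var}_\lambda\phi_j$ and $v=\sum_jp_jv_j$. Then $v\le V$, with $V$ as in Theorem 2.1.*

*Proof.* **Step 1: slow variation.** Fix a lag $\ell\ge1$ and put $r_j=\log(\phi_j/L^\ell\phi_j)$. Let $t_1<\dots<t_k$ be one residue class modulo ℓ in $\{1,\dots,n'\}$. Then

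$$\exp\sum_{i\le k}r_j(U_{t_i})=\frac{\phi_j(U_{t_1})}{L^\ell\phi_j(U_{t_k})}\prod_{i<k}\frac{\phi_j(U_{t_{i+1}})}{L^\ell\phi_j(U_{t_i})}.$$

The first fraction is at most $\sqrt2\,\phi_j(U_{t_1})$. Each factor in the product has conditional mean one, by the Markov property. The expectation is therefore at most $\sqrt2$. Bounding the term with index ι by the sum over all indices and using Jensen's inequality, we get

$$\mathbb E\Big[\sum_{i\le k}r_\iota(U_{t_i})\,\Big|\,E\Big]\le\log\frac{\sqrt2(N+1)}{\delta}\le H .$$

Summing over the at most ℓ residue classes gives $\sum_jp_j\lambda(h_jr_j)\le\ell H/n'$.

Also $\lambda r_j\le0$, because $\log L^\ell\phi_j\ge L^\ell\log\phi_j$ and λ is invariant. Thus

$$\sum_jp_j\lambda(\phi_j^2r_j)\le\frac{\ell H}{2n'}\le\frac{\ell H}n .$$

From $\log x\ge1-1/x$ we have $\phi_j^2r_j\ge\phi_j^2-\phi_jL^\ell\phi_j$. Consequently,

$$v\le\frac{\ell H}{n}+\sum_jp_j\operatorname{Cov}\big(\phi_j(U_1),\phi_j(U_{1+\ell})\big).$$

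**Step 2: decorrelation.** Let $\psi_j(z)=\mathbb E[\phi_j(U_1)\mid Z_1=z]$. By (2) and Jensen's inequality, $\sum_jp_j\psi_j^2\le1/\delta$. Take $\ell=q+s-1$ with $1\le s\le q$. The Markov property gives

$$v\le\frac{2qH}{n}+\sum_jp_j\operatorname{Cov}\big(\phi_j(U_1),\psi_j(Z_{q+s})\big).\tag{3}$$

The form $\Lambda(u,w)=\operatorname{Cov}(u(U_1),w(Z_{2q}))$ has norm at most $4\alpha_q$. Apply (1) to $\sqrt{p_j}\phi_j$ and $\sqrt{p_j}\psi_j$, and take $s=q$ in (3). This yields $v\le2qH/n+8\alpha_q/\delta$.

The form $\Lambda(u,w)=\operatorname{Cov}(\mu_qu,\mu_qw)$ has norm $\tau_q/q$. So (1) also gives $\sum_jp_j\operatorname{Var}(\mu_q\psi_j)\le2\tau_q/(q\delta)$. Averaging (3) over $s$ and applying Cauchy–Schwarz,

$$v\le\frac{2qH}{n}+\sqrt{v\cdot\frac{2\tau_q}{q\delta}}\le\frac{2qH}{n}+\frac v2+\frac{\tau_q}{q\delta}.$$

Hence $v\le4qH/n+2\tau_q/(q\delta)$. The two bounds together give $v\le V$. □

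*Proof of Theorem 2.1.* If $q>n/2$, then $V\ge1$, and nonnegativity gives $W\le1$. Assume therefore that $q\le n/2$.

Discard functions with $\mu g=0$, and scale the others so that $\sigma_q(g_j)\sqrt{V/q}+V\mu g_j=1$. Add $g_0=0$. Then $W=\max_j(\mu g_j-\mu_ng_j)$. Let ι be the first maximizer.

Let $\bar g_j\ge0$ be the average of $g_j$ over a window. Then $\lambda\bar g_j=\mu g_j\le1/V$ and $\operatorname{Var}_\lambda\bar g_j=\sigma_q^2(g_j)/q\le1/V$. Each observation belongs to at most $q$ windows, so $n\mu_ng_j\ge\sum_{t\le n'}\bar g_j(U_t)$. It follows that

$$\mathbb E[W\mid E]\le\frac{q}{nV}+\frac{n'}n\sum_jp_j\lambda\big(\bar g_j(1-h_j)\big).$$

Put $c_j=\lambda\phi_j\le1$. Since $v_j=1-c_j^2$,

$$1-h_j=2(1-\phi_j^2)=2v_j-4c_j(\phi_j-c_j)-2(\phi_j-c_j)^2 .$$

Multiply by $\bar g_j$ and integrate. The last term can be dropped because $\bar g_j\ge0$, and the middle one is a covariance. Thus

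$$\lambda\big(\bar g_j(1-h_j)\big)\le2v_j/V+4\sqrt{v_j/V}.$$

By Lemma C.1 and concavity, the $p_j$-average of the right side is at most 6. Also $q/(nV)\le1$, so $\mathbb E[W\mid E]\le7$. If $\mathbb P(W>7)\ge\delta$, the choice $E=\{W>7\}$ gives a contradiction. □

We record the case $\delta=1$ and $\tau<\infty$. If $H\le n$, take $q=\lceil\sqrt{\tau n/H}\rceil$, for which $V\le6qH/n\le12\sqrt{\tau H/n}$. For any $N$ nonnegative functions, this gives

$$\mathbb E\max_{g}(\mu g-\mu_ng)_+\le84\,\max_g\|g\|_\star\sqrt{\frac{\log(3N)}n}.\tag{4}$$

If $H>n$, then (4) follows from $\mu g\le\|g\|_\star$.

*Proof of Corollary 2.1.* We use the $2N$ nonnegative functions $1\pm g$. This at most doubles $H$, which affects only $C$.

(i) Apply (4) with $\|1\pm g\|_\star\le4\sqrt\tau$.

(ii) Let $q'$ be the least integer $q'\ge q$ with $\alpha_{q'}/\delta\le q'H/n$. At block length $q'$ we have $V\le12q'H/n$. Minimality of $q'$ and monotonicity of $\alpha_m$ give $q'H/n\le qH/n+\alpha_q/\delta$. Now apply Theorem 2.1 with $q'$.

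(iii) Necessity follows by taking $N=1$. Conversely, integrating over level sets gives $\tau_q/q\le4\sup_D\mathbb E|\mu_q(D)-\mu(D)|$, which tends to zero. Since $\sigma_q^2(g)\le q$, Theorem 2.1 gives $\mathbb E\Delta_n\le7(\sqrt V+2V)$. Let $n\to\infty$ and then $q\to\infty$. Finally, α-mixing implies the condition because $\tau_q/q\le(1+8\sum_{m=1}^q\alpha_m)/q\to0$. □

Theorem 2.2 also requires a scalar limit theorem. Linear variance growth for a single function is known to suffice for ergodic reversible chains (Kipnis & Varadhan, 1986), and for totally ergodic chains after a random centering (Peligrad, 2020). We use the variance bound for all bounded functions to avoid both restrictions. The proof is a martingale approximation in the tradition of Maxwell & Woodroofe (2000), and its last step follows Esseen & Janson (1985).

**Theorem C.1.** *If $\tau<\infty$, then $\mathbb G_nf$ converges in law to a centered, possibly degenerate, normal variable for every bounded $f$.*

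*Proof.* Assume that $\mu f=0$ and $|f|\le1$. All norms are taken with respect to μ. The chain is ergodic, since the indicator of a nontrivial invariant set would have $\sigma=\infty$.

Let $M_q=q^{-1}\sum_{k=0}^{q-1}K^k$. Then $M_qg(Z_1)=\mathbb E[\mu_qg\mid Z_1]$ and $M_q^*g(Z_q)=\mathbb E[\mu_qg\mid Z_q]$. For $|g|\le1$, both have variance at most $\tau/q$. Thus $\mu(gM_q^2f)=\mu[(M_q^*g-\mu g)M_qf]\le\tau/q$, which means that

$$\|M_q^2f\|_1\le\tau/q .$$

Define $w_q=\frac q4M_q^3(3I+K^q)f$. The identities $M_{2q}=M_q(I+K^q)/2$ and $q(I-K)M_q=I-K^q$ give $(I-K)w_q=M_q^2f-M_{2q}^2f$. Hence

$$\|w_q\|_\infty\le q,\qquad\|w_q\|_1\le\tau,\qquad\|w_q-Kw_q\|_1\le2\tau/q .$$

The martingale differences $d_{q,t}=w_q(Z_{t+1})-Kw_q(Z_t)$ therefore satisfy $\mathbb Ed_{q,t}^2=\mu w_q^2-\mu(Kw_q)^2\le4\tau$.

We next show that they are small in $L_1$. Let $F$ be the event that $|w_q(Z_{t+1})|$ and $|Kw_q(Z_t)|$ are both at most $\sqrt q$. Markov's inequality gives $\mathbb P(F^c)\le2\tau/\sqrt q$. The convex function $\chi(x)=\sqrt{q+x^2}$ is 1-Lipschitz, and $\chi''\ge1/(3\sqrt q)$ on $[-\sqrt q,\sqrt q]$. Expand χ around $Kw_q(Z_t)$. The linear term has mean zero and the remainder is nonnegative, so

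$$\frac{\mathbb E[d_{q,t}^21_F]}{6\sqrt q}\le\mu\chi(w_q)-\mu\chi(Kw_q)\le\frac{2\tau}q .$$

Applying Cauchy–Schwarz on $F$ and on $F^c$ gives $\mathbb E|d_{q,t}|\le7\tau q^{-1/4}$.

Thus $D_t=\sum_{i\ge0}d_{2^i,t}$ converges in $L_1$ and defines a stationary ergodic martingale difference sequence. We have

$$f=\sum_{i<k}(I-K)w_{2^i}+M_{2^k}^2f,\qquad \sum_{t\le n}(I-K)w_q(Z_t)=\sum_{t\le n}d_{q,t}+w_q(Z_1)-w_q(Z_{n+1}).$$

Taking $k=\lceil4\log_2n\rceil$, we obtain

$$\mathbb E\Big|\sum_{t\le n}(f(Z_t)-D_t)\Big|\le2k\tau+n\tau2^{-k}+Cn\tau2^{-k/4}=O(\log n).\tag{5}$$

In particular, $\mathbb E|\sum_{t\le n}D_t|=O(\sqrt n)$. The weak-type inequality of Burkholder (1966) states that

$$x\,\mathbb P\Big(\sum_{t\le n}D_t^2>x^2\Big)\le C\,\mathbb E\Big|\sum_{t\le n}D_t\Big| .$$

So $n^{-1}\sum_{t\le n}D_t^2$ is tight, and the ergodic theorem forces $\mathbb ED_1^2<\infty$. Stationary ergodic square-integrable martingale differences obey the central limit theorem (Billingsley, 1961). By (5), so does $f(Z_t)$. □

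In the chaining below all increments are nonnegative, so (4) applies without truncation. One-sided use of brackets is familiar from likelihood theory (Wong & Shen, 1995).

*Proof of Theorem 2.2.* Fix $r>0$ with $\mathcal I(r)<\infty$, and put $r_k=2^{-k}r$. For each $k\ge0$, choose a minimal cover by $r_k$-brackets, clipped to $[-G,G]$. Assign to each $g$ one bracket containing it from each cover. Let $l_k(g)$ be the maximum of its lower ends at levels $0,\dots,k$, and $u_k(g)$ the minimum of its upper ends.

The increments $l_{k+1}-l_k$ and $u_k-u_{k+1}$ lie between $0$ and $u_k-l_k$, so their norms are at most $r_k$. As $g$ varies, there are at most $2\prod_{i\le k+1}N_{[\,]}(r_i)$ of them. Let $\Xi_k$ be the maximum of $(-\mathbb G_nf)_+$ over these increments $f$, and put $\Xi=\sum_k\Xi_k$. By (4),

$$\mathbb E\Xi\le C\sum_{k\ge0}r_k\sum_{i\le k+1}\sqrt{\log(2N_{[\,]}(r_i))}\le C\,\mathcal I(r).$$

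The remainders $g-l_k$ and $u_k-g$ are nonnegative and have mean at most $r_k$. Hence $-\mathbb G_n$ of either is at most $\sqrt n\,r_k$. Telescoping and letting $k\to\infty$ gives

$$\mathbb G_nl_0(g)-\Xi\le\mathbb G_ng\le\mathbb G_nu_0(g)+\Xi\quad\text{for all }g\in\mathcal G.\tag{6}$$

For the first assertion, take $r=2\|G\|_\star$ and use the single bracket $[-G,G]$ at level 0. The bound follows from $\mathbb E|\mathbb G_nG|\le\|G\|_\star$ and $x\sqrt{\log2}\le\mathcal I(x)$, together with $\mathcal I(2x)\le2\mathcal I(x)$.

For the second assertion, let $|f|\le cG$ for some constant $c$. Theorem C.1 applies to $f1_{\{G\le b\}}$, and

$$\sup_n\big(\mathbb E|\mathbb G_n(f1_{\{G>b\}})|^2\big)^{1/2}\le c\|G1_{\{G>b\}}\|_\star\to0 .$$

So $\mathbb G_nf$ has a centered normal limit, whose variance is at most $\sigma^2(f)$ by Fatou's lemma. The Cramér–Wold device gives joint convergence for finitely many such functions. In particular, the finite-dimensional distributions on $\mathcal G$ converge.

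Partition $\mathcal G$ according to the level-0 bracket. By (6), the oscillation of $\mathbb G_n$ on each cell is at most $\max|\mathbb G_n(u_0-l_0)|+2\Xi$, where the maximum is over the $N_{[\,]}(r)$ brackets. Joint convergence, boundedness in $L_2$ and the Gaussian maximal inequality give

$$\limsup_n\mathbb E\max|\mathbb G_n(u_0-l_0)|\le r\sqrt{2\log(2N_{[\,]}(r))}\le2\,\mathcal I(r).$$

The largest oscillation thus has asymptotic expectation at most $C\mathcal I(r)$, which tends to zero with $r$. This is the finite-partition criterion for asymptotic tightness, and weak convergence follows (van der Vaart & Wellner, 1996, Theorems 1.5.4 and 1.5.6). □

*Proof of Corollary 2.2.* Rio's covariance inequality (Rio, 2017, Theorem 1.1) gives

$$|\operatorname{Cov}(g(Z_1),g(Z_{1+m}))|\le4\int_0^{\alpha_m}g^\downarrow(x)^2\,dx .$$

Hence $\sigma^2(g)\le8\|f\|_{2,\alpha}^2$ whenever $|g|\le|f|$. Since $f^\downarrow$ is nonincreasing,

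$$\tau(\mu|f|)^2\le8\sum_{m\ge0}\alpha_m\int_0^1f^\downarrow(x)^2\,dx\le8\|f\|_{2,\alpha}^2 .$$

So $\|f\|_\star\le6\|f\|_{2,\alpha}$, and $\mathcal I(1)<\infty$. A finite bracketing cover supplies an envelope with $\|G\|_{2,\alpha}<\infty$. Dominated convergence gives $\|G1_{\{G>b\}}\|_{2,\alpha}\to0$, so Theorem 2.2 applies. □

### C.2 Approximation Error

**Definition C.2. (Hölder class)** *Write $\gamma=s+r$ with $s\in\mathbb N_0$ and $r\in(0,1]$. A function on $[0,1]^d$ belongs to $\mathcal H^\gamma$ if its partial derivatives of order at most $s$ are bounded by $B$, and those of order $s$ are $r$-Hölder with constant $B$. A function on $\mathcal X\times\mathcal A$ belongs to $\mathcal H^\gamma$ if it has such an extension.*

We use Theorem 5 and Lemma 5 of Schmidt-Hieber (2020), with size parameter of order $n^{d/(d+2\gamma)}$ and accuracy parameter $\lceil2\log_2n\rceil$. Clipping increases neither the covering numbers nor the distance to a $[0,\mathcal B]$-valued target.

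**Theorem C.2. (Schmidt-Hieber, 2020)** *One can choose $\mathcal D=\mathcal O(\log n)$, $\mathcal W=\mathcal O(n^{d/(d+2\gamma)})$ and $\mathcal S=\mathcal O(n^{d/(d+2\gamma)}\log n)$ so that every $[0,\mathcal B]$-valued $f^*\in\mathcal H^\gamma$ satisfies*

$$\inf_{f\in\mathcal F}\|f-f^*\|_\infty\le Cn^{-\frac\gamma{d+2\gamma}},\qquad\text{while}\qquad\log(2\mathcal N)\le Cn^{\frac d{d+2\gamma}}(\log n)^3 .$$

*The constants depend only on $d,\gamma,B,\mathcal B$.*

### C.3 Bounding the Regression Error

**Theorem C.3.** *Suppose that $\inf_{f\in\mathcal F}\|f-\mathcal T^*\widehat Q_{j-1}\|_\infty\le\mathcal E$ almost surely for all $j\le J$, where $\mathcal E$ is a constant. Then*

$$\mathbb E\max_{j\le J}\|\varepsilon_j\|_{L_1(\mu)}\le2\mathcal E+C\mathcal B\sqrt{\tau\log(2\mathcal N)/n}.$$

*Proof.* Rescale so that $\mathcal B=1$. For fixed $f,Q\in\mathcal F$, put $e=f-\mathcal T^*Q$ and $e_i=e(X_i,A_i)$, and define

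$$\xi_i=R_i+\zeta\max_{a'}Q(X_{i+1},a')-\mathcal T^*Q(X_i,A_i).$$

Given $Z_1,\dots,Z_{i-1},X_i,A_i$, the variable $\xi_i$ is centered and lies in an interval of length one. Hoeffding's lemma therefore gives $\mathbb E\exp\sum_i(\pm2\xi_ie_i-e_i^2/2)\le1$. Define

$$\Omega=\sup_{f,Q\in\mathcal F}\Big(\frac2n\Big|\sum_{i\le n}\xi_ie_i\Big|-\frac12\mu_ne^2\Big).$$

Moving $f$ and $Q$ to a $1/n$-dense subset changes $e_i$ and $\xi_i$ by at most $2/n$ each, and changes the expression in parentheses by at most $10/n$. Jensen's inequality then yields $\mathbb E\Omega\le(\log(2\mathcal N^2)+10)/n$.

For $Q=\widehat Q_{j-1}$, the estimator $\widehat Q_j$ minimizes $\mu_ne^2-\frac2n\sum_i\xi_ie_i$ over $f\in\mathcal F$. This quantity lies between $\frac12\mu_ne^2-\Omega$ and $\frac32\mu_ne^2+\Omega$. Hence $\mu_n\varepsilon_j^2\le3\mathcal E^2+4\Omega$ simultaneously for all $j$, and

$$\mathbb E\max_j\mu_n|\varepsilon_j|\le2\mathcal E+C\sqrt{\log(2\mathcal N)/n}.$$

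It remains to pass from $\mu_n$ to μ. Apply (4) to the at most $\mathcal N^2$ functions $|e|$ arising from the dense subset, each of which has $\|e\|_\star\le2\sqrt\tau$. This gives

$$\mathbb E\sup_{f,Q\in\mathcal F}\big(\mu|e|-\mu_n|e|\big)\le168\sqrt{\frac{\tau\log(3\mathcal N^2)}{n}}+\frac4n .$$

Adding the last two bounds proves the theorem. □

### C.4 Proof of Theorem 2.3

*Proof.* The functions $\mathcal T^*\widehat Q_{j-1}$ take values in $[0,\mathcal B]$ and belong to $\mathcal H^\gamma$. Theorems C.2 and C.3, together with $\tau\ge1$, give

$$\mathbb E\max_{j\le J}\|\varepsilon_j\|_{L_1(\mu)}\le C\sqrt\tau\;n^{-\frac\gamma{d+2\gamma}}(\log n)^{3/2},$$

where $C$ depends only on $d,\gamma,B,\mathcal B$. Substituting this into Proposition C.1 yields the stated bound. □
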